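\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\bf The Condition of Random Linear Programs:\\
Exact Asymptotics and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

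\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
We determine the expected logarithm of the Cheung--Cucker condition number
$\K(A,b,c)$ of a random solvable $m\times n$ linear program, up to $\Oh(1)$
for all $n\ge m$ and up to $o(1)$ when $m\to\infty$. For Gaussian data it is
$\ln n+\ln m+\frac12\ln(m+\ln n)+\Oh(1)$. We also find the limit law of the
distance to ill-posedness. This law is the same for all i.i.d.\ data with a
symmetric bounded density of variance one.}
\end{quote}

\section{Introduction}

Let $n\ge m\ge1$. A triple $d=(A,b,c)\in\R^{m\times n}\times\R^m\times\R^n$
specifies the linear program
\begin{equation}\tag{P}
 \min c\tp x\qquad\text{s.t.}\quad Ax=b,\quad x\ge0.
\end{equation}
To solve (P) in finite precision one has to identify an optimal basis in
spite of rounding errors. Cheung and Cucker~\cite{CC1} measured the
difficulty of doing so by a condition number $\K(d)$, whose reciprocal is the
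relative size of the perturbations that this basis can withstand.
In~\cite{CC2} they gave an algorithm whose cost and precision are controlled
by $m$, $n$ and $\ln\K(d)$. Since $\K(d)$ is not known before the program is
solved, one wants to know its size on random data.

For Gaussian triples conditioned on being solvable, an $\Oh(n)$ bound on the
mean of $\ln\K(d)$ was obtained in~\cite{CC1}. The main theorem
of~\cite{CC3} (see also \cite[Chapter~12]{BC}) lowers this to
\begin{equation}\label{eq:old}
 \tfrac54\ln(m+1)+\tfrac32\ln(n+1)+\ln12 .
\end{equation}
Other measures of how close the optimum is to degeneracy have been bounded by
Spielman and Teng~\cite{ST} under Gaussian perturbations and by
Xiong~\cite{Xi} for subgaussian constraint matrices. For $\K$ itself we know
of no average bound below~\eqref{eq:old}, and of no lower bound that would
indicate the correct coefficients.

This paper replaces~\eqref{eq:old} by an asymptotic equality. For fixed $m$
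the mean is $\ln n+\frac12\ln\ln n+\Oh(1)$, where~\eqref{eq:old} gives
$\frac32\ln n$. For $m$ proportional to $n$ it is $\frac52\ln n+\Oh(1)$,
where~\eqref{eq:old} gives $\frac{11}4\ln n$. When $m\to\infty$ we identify
the constant term, and indeed the whole limit law of the distance to
ill-posedness. Our main result, Theorem~\ref{th:main}, needs neither
Gaussian entries nor moments beyond the second.

Two earlier ideas are essential to the proof. One is the sign-change argument
of~\cite{CC3}, which removes the conditioning. The other is the method by
which Tao and Vu~\cite{TV} proved universality of the least singular value,
namely sampling a few rows of the inverse matrix (see~\cite{NV} for related
results on normal vectors). A limit theorem for one matrix is not enough
here, because $\K(d)$ is governed by the worst of $n+1$ strongly dependent
matrices. We have to treat events of probability about $1/n$ jointly, and we
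show that their number has a mixed Poisson limit.

\section{Statement of the Main Result}

A set $B$ of $m$ column indices is a {\em basis} if the corresponding
submatrix $A_B$ is invertible. It is {\em optimal} if $A_B^{-1}b\ge0$ and
$A\tp A_B^{-\mathrm T}c_B\le c$. Let $\U$ be the set of triples with exactly
one optimal basis. We write $|\ |$ for the Euclidean norm, $\|\ \|_F$ for the
Frobenius norm and $\|\ \|_{rs}$ for the operator norm from $\ell^r$ to
$\ell^s$. Fix $r\in[1,2]$. Following~\cite{CC1}, put
$$
 M_d=\begin{pmatrix}c\tp&0\\A&b\end{pmatrix},\qquad
 \|d\|=\|M_d\|_{r2},\qquad \K(d)=\frac{\|d\|}{\varrho(d)}\quad(d\in\U),
$$
where $\varrho(d)$ is the distance, in this norm, from $d$ to the boundary of
$\U$. The bound~\eqref{eq:old} refers to $r=1$, and $r=2$ gives the spectral
norm.

\begin{definition}
A real random variable $\xi$ is {\em admissible} if it is symmetric, has
variance one and has a bounded density $f$. We write $d\sim\xi$ if the entries
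of $A$, $b$ and $c$ are independent copies of $\xi$.
\end{definition}

We now describe the limit. Let $G_q$ be a standard Gaussian $q\times q$
matrix. As $q\to\infty$, the largest eigenvalues of $(qG_q\tp G_q)^{-1}$
converge jointly in law to a random sequence
$\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$. This is the hard edge limit of
random matrix theory~\cite{RR}. The sequence is almost surely positive and
summable (Proposition~\ref{p:gauss} includes a proof of these facts). Let
$\mu_\lambda$ be the centered Gaussian measure on $\ell^2$ with covariance
$\Lambda=\mathrm{diag}(\lambda)$, and for $Y\in\ell^2\setminus\{0\}$ put
$$
 W(Y)=\sqrt{2/\pi}\int\dist(Z,\R Y)\,\mu_\lambda(\mathrm dZ).
$$
Given $\lambda$, draw $Y$ and $Y'$ independently from $\mu_\lambda$. For
$\alpha\in[0,1]$ define
$$
 W_\alpha=\alpha W(Y)+(1-\alpha)W(Y'),\qquad \psi(\alpha)=\E\ln W_\alpha .
$$
None of these objects depends on $\xi$ or $r$. Finally, let $\gamma$ be
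Euler's constant and $\kappa_r$ the $L^r$ norm of a standard normal variable,
so that $\kappa_1=\sqrt{2/\pi}$ and $\kappa_2=1$.

\begin{theorem}\label{th:main}
Let $\xi$ be admissible, $d\sim\xi$ and $1\le r\le2$. Define $\Delta(m,n)$ by
$$
 \E(\ln\K(d)\mid d\in\U)=\E\ln\|d\|+\ln n+\tfrac1r\ln m+\Delta(m,n).
$$
\begin{enumerate}
\item[(i)] For all $n\ge m\ge1$ we have $|\Delta(m,n)|\le C$, where $C$
depends only on $\|f\|_\infty$.
\item[(ii)] If $m\to\infty$ and $m/n\to\alpha\in[0,1]$, then
$$
 \Prob\{\kappa_r\,n\,m^{1/r}\varrho(d)>t\mid d\in\U\}\to\E\,e^{-tW_\alpha}
 \qquad\text{for all }t>0,
$$
and $\Delta(m,n)\to\gamma+\ln\kappa_r+\psi(\alpha)$.
\item[(iii)] For all $\alpha$ we have
$\frac12(\gamma-\ln\pi)\le\psi(\alpha)\le0$.
\end{enumerate}
\end{theorem}

For $r=1$ the norm $\|d\|$ is the largest length of a column of $M_d$, and
the term $\E\ln\|d\|$ is easy to evaluate.

\begin{corollary}\label{cor}
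Let $r=1$.
\begin{enumerate}
\item[(i)] For Gaussian data, uniformly in $n\ge m\ge1$,
$$
 \E(\ln\K(d)\mid d\in\U)=\ln n+\ln m+\tfrac12\ln(m+\ln n)+\Oh(1).
$$
Explicitly, the left side is at most
$$
 \ln(n+1)+\ln(m+1)+\ln\big(\sqrt{m+1}+\sqrt{2\ln(n+1)}\big)+1 .
$$
\item[(ii)] Let $m\to\infty$ and $m/n\to\alpha$. Suppose that $\xi$ is
Gaussian and $\ln n=o(m)$, or that $\xi$ is admissible, $\E\xi^4<\infty$ and
$\alpha>0$. Then
$$
 \E(\ln\K(d)\mid d\in\U)=\ln n+\tfrac32\ln m
 +\Big(\gamma+\tfrac12\ln\tfrac2\pi+\psi(\alpha)\Big)+o(1),
$$
and the constant in parentheses lies between $0.06$ and $0.36$.
\end{enumerate}
\end{corollary}

\begin{remark}
The explicit bound in (i) is smaller than~\eqref{eq:old} for all $m$ and $n$.
It also repairs a slip in the arXiv version of~\cite{CC3}. A factor $2$ is
dropped there after the last use of Jensen's inequality, so that the argument
as written yields $\frac52\ln(m+1)+\frac52\ln(n+1)+\ln24$.
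\end{remark}

\section{Proof of the Main Result}

Unless otherwise indicated, $C$ denotes positive constants depending only on
$\|f\|_\infty$. Convergence in law is denoted by $\Rightarrow$. We call a
nonnegative random variable, depending on $m$ and $n$, {\em tame} if it
exceeds $t$ with probability at most $Ct^{-1/C}$ for all $t\ge1$. The sum and
the product of two tame variables are tame. For vectors $v_1,\dots,v_q$, we
let $V(v_1,\dots,v_q)$ be the square root of their Gram determinant.

\subsection{Reduction to a fixed basis}

From now on $B=\{1,\dots,m\}$, and $a_j$ is the $j$th column of $A$. Put
$S_0=A_B$. For $1\le i\le m$ let $S_i$ be $[A_B,b]$ with its $i$th column
deleted, and for $m<j\le n$ let
$$
 S_j=\begin{pmatrix}c_B\tp&c_j\\A_B&a_j\end{pmatrix}.
$$
The $\|\ \|_{r2}$ distance from an invertible matrix $S$ to the singular
matrices is $\|S^{-1}\|_{2r}^{-1}=\min_{v\ne0}|Sv|/\|v\|_r$. Theorem~2
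of~\cite{CC1} therefore says that, if $B$ is the unique optimal basis of $d$,
then $\varrho(d)$ equals
$$
 h:=\min_{0\le i\le n}\|S_i^{-1}\|_{2r}^{-1}.
$$
The next lemma and its proof come from \cite[Lemmas 1--5 and 8]{CC3}.

\begin{lemma}\label{l:sign}
The law of $(\|d\|,\varrho(d))$ given $d\in\U$ is the unconditional law of
$(\|d\|,h)$.
\end{lemma}

\begin{proof}
Changing signs of some of the first $n$ columns of $M_d$ preserves $\|d\|$,
$h$ and the law of $d$. Changing the sign of one column reverses the sign of
the corresponding basic variable or reduced cost, and of no other. So, almost
surely, exactly one of the $2^n$ sign changes makes $B$ the unique optimal
basis. Hence $(\|d\|,h)$ is independent of the event that $B$ is the unique
optimal basis. Permuting columns gives the same conditional law of
$(\|d\|,\varrho(d))$ for every other basis.
\end{proof}

Let $z_1,\dots,z_m\in\R^m$ be the rows of $A_B^{-1}$, and put
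$$
 \Gamma=\frac1m\sum_i z_iz_i\tp,\qquad R^2=\mathrm{tr}\,\Gamma,\qquad
 N(v)=\Big(\frac1m\sum_i|\ip{z_i}{v}|^r\Big)^{1/r}.
$$
Since $r\le2$, we have $N(v)\le|\Gamma^{1/2}v|\le R|v|$. Further let
$$
 x=A_B^{-1}b,\qquad y=\sum_{i\le m}c_iz_i,\qquad
 w=\frac{(1,-y)}{|(1,y)|},\qquad X_j=(c_j,a_j)\in\R^{m+1},
$$
so that $x_i=\ip{z_i}{b}$. Define a primal and a dual quantity by
$$
 \sP=\|(x,1)\|_r\max_{i\le m}\frac{|z_i|}{|x_i|},\qquad
 \sD=\max_{j>m}\frac{\|(A_B^{-1}a_j,1)\|_r}{|\ip{w}{X_j}|},
$$
with $\sD=0$ if $n=m$. Given $A_B$, these two are independent.

\begin{lemma}\label{l:pivot}
Almost surely, $|h^{-1}-\max(\sP,\sD)|\le m^{1/r}R$.
\end{lemma}

\begin{proof}
For $1\le i\le m<j$ consider the matrices
$$
 \begin{pmatrix}A_B^{-1}\\0\end{pmatrix}
 -\frac1{x_i}\begin{pmatrix}x\\-1\end{pmatrix}z_i\tp,
 \qquad
 \begin{pmatrix}0&A_B^{-1}\\0&0\end{pmatrix}
 +\frac1{\ip{w}{X_j}}\begin{pmatrix}-A_B^{-1}a_j\\1\end{pmatrix}w\tp .
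$$
The first is a right inverse of $[A_B,b]$ whose $i$th row vanishes, so it is
$S_i^{-1}$ with a zero row inserted. Multiplication by $S_j$ shows that the
second is $S_j^{-1}$. The largest $\|\ \|_{2r}$ norm of the rank one terms is
$\max(\sP,\sD)$, and $\|A_B^{-1}\|_{2r}\le m^{1/r}R$.
\end{proof}

\subsection{Linear images of a random vector}

Here $X\in\R^k$ has independent coordinates distributed as $\xi$, and $\Theta$
is a $q\times k$ matrix with orthonormal rows. Its columns are
$p_1,\dots,p_k$, and $\omega(\Theta)=\max_l|p_l|$. Put
$\beta=\sqrt2\,\|f\|_\infty$. By a theorem of Rudelson and
Vershynin~\cite{RV}, with the constant of \cite[Theorem~1.1]{LPP}, the
density of $\Theta X$ is at most $\beta^q$. Thus, for linearly independent
$v_1,\dots,v_q$,
\begin{equation}\label{eq:dens}
 \text{the density of }(\ip{v_i}{X})_{i\le q}\text{ is at most }
 \beta^q/V(v_1,\dots,v_q).
\end{equation}
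In particular $\Prob\{|\Theta X|\le\eps\sqrt q\}\le(C\eps)^q$, whence
\begin{equation}\label{eq:neg}
 \E|\Theta X|^{-5/2}\le Cq^{-5/4}\quad\text{and}\quad
 \E|\Theta X|^{-2}\le C/q\qquad(q\ge3).
\end{equation}
Also, $\E|\Theta X|^2=q$, and for fixed $q$ and $\xi$
\begin{equation}\label{eq:ui}
 \text{the family of all }|\Theta X|^2\text{ is uniformly integrable.}
\end{equation}
To see this, split $\xi$ into a bounded centered part and a centered part of
small variance. The first contributes a vector with bounded fourth moment,
and the second a vector with small second moment.

\begin{lemma}\label{l:split}
Let $T$ be a matrix with $k$ columns.
\begin{enumerate}
\item[(a)] If $\omega(\Theta)^2\le1/(4q)$, then for every Borel set
$Q\subset\R^q$,
$$\E(|TX|^2;\,\Theta X\in Q)\le2(2\beta)^q\|T\|_F^2\vol Q.$$
\item[(b)] For every unit vector $v$ and $t>0$,
$\Prob\{|TX|>t|\ip vX|\}\le C\|T\|_F/t$.
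\end{enumerate}
\end{lemma}

\begin{proof}
(a) With independent random signs,
$\E\|\sum_l\pm p_lp_l\tp\|_F^2=\sum_l|p_l|^4\le\frac14$. As
$\sum_lp_lp_l\tp=\Id$, the indices can be divided into two classes, over each
of which $\sum p_lp_l\tp\succeq\frac14\Id$. Write $X=X'+X''$ accordingly.
Both $\Theta X'$ and $\Theta X''$ have density at most $(2\beta)^q$. Now use
$|TX|^2\le2|TX'|^2+2|TX''|^2$, and in each term integrate first over the
other part of $X$.

(b) If $\|v\|_\infty\le\frac12$, split $X$ as above with $\Theta=v\tp$. The
event implies $|\ip vX|<2|TX'|/t$ or $|\ip vX|<2|TX''|/t$, and each of these
has probability at most $8\beta\|T\|_F/t$. Otherwise we may assume
$|v_1|>\frac12$, and also $t>4\|T\|_F$. The matrix $T'=T-Te_1v\tp/v_1$
satisfies $T'e_1=0$ and $\|T'\|_F\le3\|T\|_F$, and the event implies
$|\ip vX|<2|T'X|/t$. Integrate first over the first coordinate of $X$.
\end{proof}

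We also need a local limit theorem; see~\cite{BG} for quantitative results of
this kind. The proof follows Ball's treatment of sections of the
cube~\cite{Ba}. It uses his form of the Brascamp--Lieb inequality: if unit
vectors $v_l$ and weights $t_l>0$ satisfy $\sum t_lv_lv_l\tp=\Id$, then
$\int\prod f_l(\ip{v_l}{s})^{t_l}\,\mathrm ds\le\prod(\int f_l)^{t_l}$ for all
integrable $f_l\ge0$.

\begin{lemma}\label{l:llt}
If $q$ is fixed and $\omega(\Theta)\to0$, the density of $\Theta X$ converges
uniformly to the standard normal density on $\R^q$.
\end{lemma}

\begin{proof}
The characteristic function $\hat f$ of $\xi$ is square integrable. Its
modulus is at most $e^{-s^2/4}$ on a neighborhood of $0$, and is bounded away
from $1$ outside it. Hence
$I(a):=\int|\hat f(as)|^{1/a^2}\mathrm ds\to\sqrt{2\pi}$ as $a\to0$. The
characteristic function $\prod_l\hat f(\ip{p_l}s)$ of $\Theta X$ tends
pointwise to $e^{-|s|^2/2}$. By the Brascamp--Lieb inequality its $L^1$ norm
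is at most $\prod_{p_l\ne0}I(|p_l|)^{|p_l|^2}$. This tends to $(2\pi)^{q/2}$,
which is the $L^1$ norm of the limit. So the convergence holds in $L^1$, and
Fourier inversion finishes the proof.
\end{proof}

\subsection{The rows of the inverse}

For $I\subset B$ let $\Pi_I$ be the orthogonal projection onto
$\{a_l:l\in B\setminus I\}^\perp$. It is independent of $(a_i)_{i\in I}$. As
in \cite[Lemma~3.3]{TV}, the families $(z_i)_{i\in I}$ and
$(\Pi_Ia_i)_{i\in I}$ are dual bases of its range. Their Gram matrices are
therefore inverse to each other, and
\begin{equation}\label{eq:dual}
 \Pi_I=\sum_{i\in I}(\Pi_Ia_i)z_i\tp .
\end{equation}
Put $V_I=V(z_i:i\in I)$. The determinant of $q$ independent isotropic vectors
in $\R^q$ has second moment $q!$. This and~\eqref{eq:dens} give
\begin{equation}\label{eq:det}
 \E V_I^{-2}=|I|!,\qquad \Prob\{|z_i|>t\}\le2\beta/t .
\end{equation}
Let $\lambda^{(m)}_1\ge\dots\ge\lambda^{(m)}_m$ be the eigenvalues of
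$\Gamma$, continued by zeros, and let $u_1,\dots,u_m$ be corresponding
orthonormal eigenvectors, chosen measurably. The next lemma adapts arguments
of~\cite{TV} to our hypotheses.

\begin{lemma}\label{l:rows}
\begin{enumerate}
\item[(a)] $R$ is tame.
\item[(b)] As $t\to\infty$, $\frac1m\sum_{i:|z_i|>t}|z_i|^2\to0$ in
probability, uniformly in $m$.
\item[(c)] $\E\sum_{l>L}\lambda_l^{(m)}\le C/L$ for $L\ge2$.
\item[(d)] As $m\to\infty$, $\max_k\Gamma_{kk}\to0$ in probability.
\item[(e)] For fixed $q$, the Gram matrix of $z_1,\dots,z_q$ converges in law
to $(G_q\tp G_q)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge3$, identity~\eqref{eq:dual} with $I=\{1,2,j\}$ yields
$$
 |z_j|\le(1+|z_1|+|z_2|)\,U_j,\qquad
 U_j=\frac{1+|\Pi_Ia_1|+|\Pi_Ia_2|}{|\Pi_Ia_j|}.
$$
Given $\Pi_I$, the numerator and denominator of $U_j$ are independent.
By~\eqref{eq:neg} and~\eqref{eq:ui}, $\E U_j^2\le C$ and the $U_j^2$ are
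uniformly integrable. Since $|z_1|$ and $|z_2|$ are tame, (a) and (b) follow
from Markov's inequality.

For (c), note that
$\sum_{l>L}\lambda^{(m)}_l\le\frac1m\sum_{j>L}
\dist(z_j,\mathrm{span}(z_1,\dots,z_L))^2$. By duality the $j$th distance is
$1/|\Pi_Ia_j|$ with $I=\{1,\dots,L,j\}$. Apply~\eqref{eq:neg}.

Part (b) implies $\max_i|z_i|^2/m\to0$ in probability. The same statement for
$A_B\tp$ is (d).

For (e), let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues
$\ge\eps$. Then $|\Pi e_k|^2\le\Gamma_{kk}/\eps$. Writing
$z_i=\Pi z_i+(\Id-\Pi)z_i$, we get
$$
 \frac1m\sum_i\|z_i\|_\infty^2\le\frac{2R^2}{\eps}\max_k\Gamma_{kk}
 +2L\eps+2\sum_{l>L}\lambda_l^{(m)}.
$$
Let $m\to\infty$, then $\eps\to0$, then $L\to\infty$. The left side tends to
$0$ in probability, and by exchangeability so does each $\|z_i\|_\infty$. For
$I=\{1,\dots,q\}$, identity~\eqref{eq:dual} now gives
$\max_k|\Pi_Ie_k|\to0$ in probability. Condition on $\Pi_I$ and express the
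vectors $\Pi_Ia_i$, $i\in I$, in an orthonormal basis of its range. By
Lemma~\ref{l:llt} the resulting matrix converges in law to $G_q$.
\end{proof}

Let $J:\R^m\to\ell^2$ be the linear isometry with $Ju_l=e_l$, and let $\nu_m$
be the empirical measure of $Jz_1,\dots,Jz_m$. It is a random element of the
space $\cP_2$ of probability measures on $\ell^2$ with finite second moment.
We give $\cP_2$ the quadratic Wasserstein metric, which is complete and
separable. Convergence in it means weak convergence together with uniform
integrability of $|z|^2$.

\begin{proposition}\label{p:gauss}
The limit $\lambda$ of Section~2 exists and is almost surely positive and
summable. For every admissible $\xi$, $\nu_m\Rightarrow\mu_\lambda$ as random
elements of $\cP_2$.
\end{proposition}

The proof uses the classical principle that rotation invariant infinite
arrays are Gaussian mixtures; compare~\cite{Da}.

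\begin{proof}
A subset of $\cP_2$ is totally bounded if the integrals $\int_{|z|>t}|z|^2$
and $\int\sum_{l>L}\ip z{e_l}^2$ tend to zero uniformly on it as
$t,L\to\infty$. So Lemma~\ref{l:rows}(b),(c) shows that $(\nu_m)$ is tight.
Let $\nu$ be a subsequential limit in law. Its second moment operator is
diagonal, with a nonincreasing summable diagonal which we call $\lambda$.
Given $\nu$, draw $Z_1,Z_2,\dots$ from $\nu$ and $Y_0,Y_1,\dots$ from
$\mu_\lambda$, all independently.

By Lemma~\ref{l:rows}(e) and exchangeability, the Gram matrix of
$Z_1,\dots,Z_q$ has the law of $(G_q\tp G_q)^{-1}$. It is nonsingular for
every $q$, so all $\lambda_l$ are positive. By the law of large numbers,
$\frac1q\sum_{i\le q}Z_iZ_i\tp\to\mathrm{diag}(\lambda)$ in Hilbert--Schmidt
norm. Hence the ordered eigenvalues of $(qG_q\tp G_q)^{-1}$ converge in law to
$\lambda$. In particular, the law of $\lambda$ depends neither on $\xi$ nor on
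the subsequence.

It remains to show that $\nu=\mu_\lambda$. The law of $(G_q\tp G_q)^{-1}$ is
invariant under orthogonal conjugation. So the law of the Gram matrix is
unchanged if $Z_1,\dots,Z_q$ are replaced by finite linear combinations of the
$Z_i$ with orthonormal coefficient vectors. In particular
$|p^{-1/2}\sum_{i\le p}Z_i|$ has the law of $|Z_1|$ for all $p$, which forces
$\nu$ to be centered. Take such normalized sums over disjoint blocks and apply
the central limit theorem in $\ell^2$, given $\nu$. It follows that any $q$
distinct members of the list $Y_0,Y_1,\dots,Z_1,Z_2,\dots$ have the same Gram
law. Consequently the characteristic functions satisfy
$$
 \E|\hat\nu(Y_0)-\hat\mu_\lambda(Y_0)|^2
 =\E e^{\mathrm i\ip{Y_0}{Z_1-Z_2}}
 -2\,\mathrm{Re}\,\E e^{\mathrm i\ip{Y_0}{Z_1-Y_2}}
 +\E e^{\mathrm i\ip{Y_0}{Y_1-Y_2}}=0 .
$$
They are continuous and $\mu_\lambda$ has full support, so $\nu=\mu_\lambda$
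almost surely.
\end{proof}

\subsection{Bounds in all dimensions}

To bound $\K$ from below we must show that one of the $S_i$ is nearly
singular. This comes from a pigeonhole argument in the plane.

\begin{lemma}\label{l:plane}
Let $p_1,\dots,p_k$, $k\ge2$, be random, pairwise linearly independent vectors
spanning a plane. Assume that the law of their Gram matrix is invariant under
permutations of the vectors. Then $\eta_i=\min_{j\ne i}\dist(p_j,\R p_i)$
satisfies $\E\sqrt{\eta_i}\le(\pi\,\E|p_1|/k)^{1/2}$.
\end{lemma}

\begin{proof}
Order the lines $\R p_i$ cyclically. Let $i^+$ be the successor of $i$ and
$\phi_i$ the angle from the $i$th line to the next. Then
$\eta_i\le\phi_i|p_{i^+}|$ and $\sum\phi_i=\pi$. By Cauchy--Schwarz,
$\sum\sqrt{\eta_i}\le(\pi\sum|p_i|)^{1/2}$. Take expectations.
\end{proof}

\begin{proposition}\label{p:tame}
Both $nm^{1/r}h$ and its reciprocal are tame.
\end{proposition}

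\begin{proof}
{\em Step 1: the reciprocal.} We have $\|(x,1)\|_r\le1+m^{1/r}N(b)$ and
$\E(N(b)^2\mid A_B)\le R^2$, so $m^{-1/r}\|(x,1)\|_r$ is tame.
By~\eqref{eq:dens}, $\Prob\{\max_i|z_i|/|x_i|>tm\}\le2\beta/t$. Thus
$\sP/(nm^{1/r})$ is tame. Next,
$$
 \sD\le\max_{j>m}\frac{1+m^{1/r}|\Gamma^{1/2}a_j|}{|\ip w{X_j}|}.
$$
Condition on $A_B$ and $c_B$. By~\eqref{eq:dens}, Lemma~\ref{l:split}(b) and a
union bound, $\sD/(nm^{1/r}(1+R))$ is tame. Now apply Lemmas~\ref{l:pivot}
and~\ref{l:rows}(a).

\smallskip
{\em Step 2.} For $1\le i\le n$ let $\delta_i$ be the distance from the last
column of $S_i$ to the span of its other columns. We claim that
$n\min_i\delta_i$ is tame.

If $n\ge2m$, project $X_m,\dots,X_n$ onto the plane
$\{X_1,\dots,X_{m-1}\}^\perp$. The projections $p_m,\dots,p_n$ satisfy
$\E|p_j|^2=2$, and $\delta_j=\dist(p_j,\R p_m)$ for $j>m$.
Lemma~\ref{l:plane} gives the claim.

If $n<2m$, let $b'$ be an independent copy of $b$. Let $p_1,\dots,p_{m+2}$ be
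the projections of the coordinate vectors of $\R^{m+2}$ onto the plane
$\ker[A_B,b,b']$. They are almost surely pairwise linearly independent, since
no maximal minor of this matrix vanishes, and $\E|p_i|^2=2/(m+2)$. The unit
vector $v=(x,-1,0)/|(x,1)|$ lies in the plane and is orthogonal to $p_{m+2}$.
So $\dist(p_i,\R p_{m+2})=|\ip{p_i}v|=|v_i|$, and Lemma~\ref{l:plane} shows
that
$$
 m^{3/2}\min(1,|x_1|,\dots,|x_m|)/|(x,1)|
$$
is tame. So is $|(x,1)|/\sqrt m$, by Step~1 with $r=2$, and so is $|x_1|$,
because $\E(x_1^2\mid A_B)=|z_1|^2$. Since
$\min_i|x_i|\le\min(1,|x_1|,\dots,|x_m|)\max(1,|x_1|)$, the variable
$m\min_i|x_i|$ is tame. Now $\delta_i=|x_i|/|z_i|$ for $i\le m$, and
by~\eqref{eq:dens} and~\eqref{eq:det},
$$
 \Prob\{\exists i:\ |x_i|\le t/m,\ |z_i|\le t^{-2}\}
 \le2\beta t\,\E(|z_1|^{-1};|z_1|^{-1}\ge t^2)\le2\beta/t .
$$
Hence $\Prob\{m\min_i\delta_i>t^3\}\le Ct^{-1/C}$, which proves the claim.

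\smallskip
{\em Step 3.} Fix $i\ge1$ and write $S_i=[S',X]$, a matrix of order
$k\in\{m,m+1\}$. With $S'^\dagger$ the pseudoinverse of $S'$, the vector
$v^{(i)}=(-S'^\dagger X,1)$ satisfies $|S_iv^{(i)}|=\delta_i$. We show that
\begin{equation}\label{eq:joint}
 \Prob\{\delta_i\le\eta,\ \|v^{(i)}\|_1\le\eps k\}\le C\eta\eps
 \qquad(\eta,\eps>0).
\end{equation}
For $k=1$ the event is empty unless $\eps\ge1$, and then~\eqref{eq:dens}
suffices. For $k\ge2$, the event forces at least half of the first $k-1$
coordinates of $v^{(i)}$ to have modulus at most $4\eps$. The $l$th row $s_l$
of $S'^\dagger$ lies in the column span of $S'$. Moreover, $1/|s_l|$ is the
distance from the $l$th column of $S'$ to the span of the remaining $k-2$, so
$\E|s_l|^{-2}=2$. Apply~\eqref{eq:dens} to $s_l$ and the unit normal of the
column span of $S'$. This gives
$\Prob\{\delta_i\le\eta,\ |\ip{s_l}X|\le4\eps\}\le16\sqrt2\beta^2\eta\eps$.
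Markov's inequality for the number of such $l$ proves~\eqref{eq:joint}.

Finally, $h\le\delta_i/\|v^{(i)}\|_r\le k^{1-1/r}\delta_i/\|v^{(i)}\|_1$ for
each $i$. Taking $\eta=t/n$ and $\eps=t^{-2}$ in~\eqref{eq:joint}, we obtain
$$
 \Prob\{nm^{1/r}h>t^3\}\le\Prob\{n\min_i\delta_i>t\}+C/t ,
$$
and Step~2 completes the proof.
\end{proof}

\subsection{Poisson limits}

In this subsection $A_B$ is deterministic and the other data are random. We
let $m\to\infty$ along a sequence with $m/n\to\alpha$.

\begin{definition}
A sequence of invertible matrices $A_B$ is {\em regular} with limit $\lambda$,
a fixed positive summable sequence, if $\nu_m\to\mu_\lambda$ in $\cP_2$,
$\max_k\Gamma_{kk}\to0$, and for each $q$ the average of $V_I^{-2}$ over the
sets $I\subset B$ of size $q$ stays bounded.
\end{definition}

Fix a regular sequence; constants may now depend on it. We have
$\lambda^{(m)}\to\lambda$ in $\ell^1$, $\max_i|z_i|^2/m\to0$, and
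$\|u_l\|_\infty^2\le\max_k\Gamma_{kk}/\lambda_l^{(m)}\to0$ for each $l$.

To treat $b$ and the $X_j$ together, identify $\R^m$ with
$\{0\}\times\R^m\subset\R^{m+1}$, and let $J$ send the additional coordinate
vector to $e_{m+1}$. The formulas defining $N$ and $\Gamma$ make sense on
$\R^{m+1}$. Let $X\in\R^{m+1}$ have independent coordinates distributed as
$\xi$. For vectors $\theta\in\R^{m+1}$ depending on $m$, write
$\theta\leadsto\vartheta$ if $J\theta\to\vartheta$ in $\ell^2$. In that case
\begin{equation}\label{eq:conv}
 \|\theta\|_\infty\to0\qquad\text{and}\qquad
 N(\theta)\to\kappa_r|\Lambda^{1/2}\vartheta| .
\end{equation}
The first assertion follows by expanding $\theta$ in the $u_l$ and truncating
the expansion. For the second, $N(\theta)$ is the $L^r(\nu_m)$ norm of
$\ip{\cdot}{J\theta}$, and the stated limit is the $L^r(\mu_\lambda)$ norm of
$\ip\cdot\vartheta$. They differ by at most $R|J\theta-\vartheta|$ plus
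$|\vartheta|$ times the Wasserstein distance from $\nu_m$ to $\mu_\lambda$.

Let $g$ be a sequence of independent standard normal variables. Then
$\ip g\vartheta$ is defined for $\vartheta\in\ell^2$, and $Tg\in\ell^2$ is
defined for Hilbert--Schmidt operators $T$. For a tuple
$\vartheta=(\vartheta_1,\dots,\vartheta_q)$, let $\Pi^\perp_\vartheta$ be the
projection onto its orthogonal complement.

\begin{lemma}\label{l:cond}
Let $q\ge0$ and $\theta_i\leadsto\vartheta_i$ for $i\le q$, with the
$\vartheta_i$ linearly independent. Let $Q\subset\R^q$ be Borel sets of
positive volume shrinking to the origin. For bounded continuous $\varphi$,
$$
 \frac{\E\big(\varphi(N(X));\,(\ip{\theta_i}X)_{i\le q}\in Q\big)}{\vol Q}
 \ \to\ F_\varphi(\vartheta):=
 \frac{\E\,\varphi(\kappa_r|\Lambda^{1/2}\Pi^\perp_\vartheta g|)}
 {(2\pi)^{q/2}\,V(\vartheta)} .
$$
For $q=0$ there is no restriction on $X$ and both denominators are $1$.
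\end{lemma}

\begin{proof}
We may assume that $\varphi$ is Lipschitz. After a convergent linear change of
variables in $\R^q$, we may also assume that the $\theta_i$ are orthonormal.
Complete the $\vartheta_i$ to an orthonormal basis of $\ell^2$ and fix $L>q$.
By truncation and Gram--Schmidt, extend the $\theta_i$ to an orthonormal system
with $\theta_l\leadsto\vartheta_l$ for all $l\le L$. Let $\Theta$ have these
$L$ rows. By~\eqref{eq:conv}, $\omega(\Theta)\to0$.

Let $\Omega$ be the event in the statement. Lemma~\ref{l:llt} in dimension $q$
gives $\Prob(\Omega)/\vol Q\to(2\pi)^{-q/2}$. The same lemma in dimension $L$
then shows that the density of $(\ip{\theta_l}X)_{q<l\le L}$ given $\Omega$
tends pointwise to the standard normal density. So, given $\Omega$, we have
$\Theta X\Rightarrow(0,\dots,0,g_{q+1},\dots,g_L)$. By~\eqref{eq:conv}, still
given $\Omega$,
$$
 N(\Theta\tp\Theta X)\Rightarrow
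 \kappa_r\Big|\sum_{q<l\le L}g_l\Lambda^{1/2}\vartheta_l\Big| .
$$
As $L\to\infty$, the right side converges in law to
$\kappa_r|\Lambda^{1/2}\Pi^\perp_\vartheta g|$.

It remains to bound the truncation error. With
$T=\Gamma^{1/2}(\Id-\Theta\tp\Theta)$ we have
$|N(X)-N(\Theta\tp\Theta X)|\le|TX|$. For large $m$, Lemma~\ref{l:split}(a)
gives $\E(|TX|^2\mid\Omega)\le C_q\|T\|_F^2$, with $C_q$ independent of $L$.
Finally $\|T\|_F^2\to\sum_{l>L}\ip{\Lambda\vartheta_l}{\vartheta_l}$, and this
tends to $0$ as $L\to\infty$.
\end{proof}

The operators $\Pi_Y^\perp\Lambda^{1/2}$ and $\Lambda^{1/2}\Pi_Y^\perp$ are
adjoint, so they have the same singular values. Therefore
\begin{equation}\label{eq:W}
 W(Y)=\sqrt{2/\pi}\;\E_g|\Lambda^{1/2}\Pi_Y^\perp g| .
\end{equation}
In the next two lemmas $Y\sim\mu_\lambda$, and $\cE$ is an independent
exponential variable of mean one.

\begin{lemma}\label{l:primal}
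For $t>0$, $\Prob\{t\,\sP<\kappa_rnm^{1/r}\}\to\E\,e^{-\alpha tW(Y)}$.
\end{lemma}

\begin{proof}
Fix $\tau>0$ and a continuous $\varphi\ge0$ with compact support in
$(0,\infty)$. Let $\Xi$ be the number of $i$ with $|x_i|\le\tau|z_i|/m$. We
claim that, for each $q\ge0$,
\begin{equation}\label{eq:fact}
 \E\big(\varphi(N(b))\,\Xi(\Xi-1)\cdots(\Xi-q+1)\big)\to
 \E\Big(\varphi(\kappa_r|Y|)\Big(\frac{\tau W(Y)}{|Y|}\Big)^q\Big).
\end{equation}
Choose distinct indices $i_1,\dots,i_q\in B$ uniformly at random. Up to a
factor tending to $1$, the left side is the mean of
$$
 H=m^q\,\E_b\big(\varphi(N(b));\ |\ip{z_{i_k}}b|\le\tau|z_{i_k}|/m
 \text{ for }k\le q\big).
$$
The tuple $(Jz_{i_k})_k$ converges in law to a tuple $Z=(Z_1,\dots,Z_q)$ of
independent samples of $\mu_\lambda$, which are almost surely linearly
independent. Realizing this convergence almost surely and applying
Lemma~\ref{l:cond}, we get
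$$
 H\Rightarrow H_\infty:=(2\tau)^q|Z_1|\cdots|Z_q|\,F_\varphi(Z).
$$
By~\eqref{eq:dens},
$H\le\|\varphi\|_\infty(2\beta\tau)^q\,V_I^{-1}\prod_k|z_{i_k}|$ with
$I=\{i_1,\dots,i_q\}$. By regularity, $V_I^{-1}$ is bounded in $L^2$ and
$\prod_k|z_{i_k}|^2$ is uniformly integrable. By Cauchy--Schwarz, $H$ is
uniformly integrable, and so $\E H\to\E H_\infty$. Fatou's lemma also shows
that $V(Z)^{-1}\prod_k|Z_k|$ is integrable.

To evaluate $\E H_\infty$, write $Z_k=\Lambda^{1/2}g^{(k)}$ and
$Y=\Lambda^{1/2}g$ with independent normal sequences. Note that
$\ip{Z_k}g=\ip{g^{(k)}}Y$. We compute in two ways the limit, as $\eps\to0$, of
$$
 \eps^{-q}\,\E\big(\varphi(\kappa_r|Y|);\
 |\ip{Z_k}g|\le\eps\tau|Z_k|\text{ for }k\le q\big).
$$
Given $Z$, this expression tends to $H_\infty$ and is dominated by a multiple
of $V(Z)^{-1}\prod_k|Z_k|$. So the limit is $\E H_\infty$. Given $g$, the $q$
events are independent. The variable $\zeta=\ip{g^{(k)}}Y/|Y|$ is standard
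normal and independent of $\Lambda^{1/2}\Pi_Y^\perp g^{(k)}$, and the latter
vector is within $\sqrt{\lambda_1}\,|\zeta|$ of $Z_k$. By~\eqref{eq:W}, the
probability of the $k$th event divided by $\eps$ tends to $\tau W(Y)/|Y|$. The
convergence is bounded where $\varphi(\kappa_r|Y|)\ne0$. So the limit is also
the right side of~\eqref{eq:fact}, and the claim is proved.

The right side of~\eqref{eq:fact} grows at most exponentially in $q$. The
Bonferroni inequalities therefore give
$$
 \E(\varphi(N(b));\,\Xi=0)\to
 \E\big(\varphi(\kappa_r|Y|)\,e^{-\tau W(Y)/|Y|}\big).
$$
As $\varphi$ and $\tau$ are arbitrary,
$$
 \Big(N(b),\ m\min_i\frac{|x_i|}{|z_i|}\Big)\Rightarrow
 \Big(\kappa_r|Y|,\ \frac{|Y|\,\cE}{W(Y)}\Big).
$$
Since $m^{-1/r}\|(x,1)\|_r=N(b)+\Oh(m^{-1/r})$, it follows that
$\sP/(\kappa_rnm^{1/r})\Rightarrow\alpha W(Y)/\cE$, which gives the statement.
\end{proof}

\begin{lemma}\label{l:dualpart}
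For $t>0$, $\Prob\{t\,\sD<\kappa_rnm^{1/r}\}\to\E\,e^{-(1-\alpha)tW(Y)}$.
\end{lemma}

\begin{proof}
The vector $Jy/\sqrt m=m^{-1/2}\sum_ic_iJz_i$ has covariance
$\mathrm{diag}(\lambda^{(m)})$. Lindeberg's theorem applies to any finite set
of its coordinates, and $\lambda^{(m)}\to\lambda$ in $\ell^1$ controls the
others. So it converges in law to $Y$ in $\ell^2$. By Skorokhod's
representation and bounded convergence, it suffices to treat deterministic
$c_B$ with $y/\sqrt m\leadsto Y\ne0$. Then $w\leadsto-Y/|Y|$.

Put $\eps=t/(\kappa_rn)$ and $N'=(N(X)^r+1/m)^{1/r}$. The probability in
question is now $(1-p)^{n-m}$, where $p=\Prob\{|\ip wX|\le\eps N'\}$. Consider
$\eps^{-1}$ times the law of $(\ip wX/\eps,N')$, and apply Lemma~\ref{l:cond}
with $q=1$ and $Q$ equal to $\eps$ times an interval. On every strip
$[-L,L]\times\R$ this measure converges weakly to the product of
$(2\pi)^{-1/2}$ times Lebesgue measure with the law of
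$\kappa_r|\Lambda^{1/2}\Pi_Y^\perp g|$. For the product measure, the set
$\{(s,s'):|s|\le s'\}$ has null boundary and, by~\eqref{eq:W}, mass
$\kappa_rW(Y)$.

Since $N'\le1+|\Gamma^{1/2}X|$, Lemma~\ref{l:split}(a) and~\eqref{eq:dens}
bound the contribution to $p/\eps$ from outside the strip by
$$
 \frac1\eps\sum_{k\ge0}\Prob\{|\ip wX|\le2^{k+1}L\eps,\ N'>2^kL\}
 \le\sum_{k\ge0}\frac{C\,2^{k+1}L}{(2^kL)^2}=\frac{4C}L .
$$
Hence $p/\eps\to\kappa_rW(Y)$, and $(n-m)p\to(1-\alpha)tW(Y)$.
\end{proof}

\subsection{Expectations}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{l:sign}, $\Delta(m,n)=-\E\ln(nm^{1/r}h)$. By
Proposition~\ref{p:tame}, $|\ln(nm^{1/r}h)|$ has an exponential tail,
uniformly in $m$ and $n$. This proves (i).

For (ii), consider the tuple formed by $\nu_m$, $\max_k\Gamma_{kk}$ and the
averages of $V_I^{-2}$ over $|I|=q$ for $q=1,2,\dots$ (taken to be $0$ for
$q>m$). It is tight in $\cP_2\times\R\times\R^{\mathbb N}$, by
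Proposition~\ref{p:gauss}, Lemma~\ref{l:rows}(d) and~\eqref{eq:det}. Every
subsequence thus has a further subsequence along which the tuple converges in
law. Realize this convergence almost surely, and draw $A_B$ from its
conditional law given the tuple. The resulting sequence is almost surely
regular, and its limit $\lambda$ has the law described in Section~2.

Given $A_B$, the variables $\sP$ and $\sD$ are independent.
Lemmas~\ref{l:primal} and~\ref{l:dualpart} and bounded convergence yield
$$
 \Prob\{t\max(\sP,\sD)<\kappa_rnm^{1/r}\}\to\E\,e^{-tW_\alpha}.
$$
The limit does not depend on the subsequence, so this holds along the whole
sequence. Since $R/n\to0$ in probability, Lemma~\ref{l:pivot} gives
$\kappa_rnm^{1/r}h\Rightarrow\cE/W_\alpha$, with $\cE$ exponential and
independent of $W_\alpha$. By Lemma~\ref{l:sign} this is the first assertion
of (ii). The second follows from the exponential tail above and
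$\E\ln\cE=-\gamma$.

For (iii), let $Z$ and $Y$ be conditionally independent samples of
$\mu_\lambda$. By the proof of Proposition~\ref{p:gauss}, their Gram matrix has
the law of $(G_2\tp G_2)^{-1}$. So $\dist(Z,\R Y)^{-2}$ is chi-squared with
two degrees of freedom, that is, it has the law of $2\cE$. Therefore
$\E W(Y)=\sqrt{2/\pi}\,\E(2\cE)^{-1/2}=1$ and, by Jensen's inequality,
$$
 \E\ln W(Y)\ge\tfrac12\ln\tfrac2\pi-\tfrac12\E\ln(2\cE)
 =\tfrac12(\gamma-\ln\pi).
$$
Concavity of the logarithm gives
$\E\ln W(Y)\le\psi(\alpha)\le\ln\E W_\alpha=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For Gaussian data, concentration of the column lengths gives
\begin{equation}\label{eq:norm}
 \E\|d\|\le\sqrt{m+1}+\sqrt{2\ln(n+1)} .
\end{equation}
On the other hand, $\|d\|\ge\max(|b|,\|c\|_\infty)$. The standard estimates
$\E\ln|b|\ge\frac12\ln m-C$ and $\E\ln\|c\|_\infty\ge\frac12\ln\ln(n+1)-C$
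then show that $\E\ln\|d\|=\frac12\ln(m+\ln n)+\Oh(1)$. With
Theorem~\ref{th:main}(i), this proves the first assertion of (i).

By Edelman's density estimate~\cite{Ed}, the least singular value of $G_k$ is
below $\eps$ with probability at most $\sqrt k\,\eps$. As
$\|S^{-1}\|_{21}\le\sqrt k\,\|S^{-1}\|_{22}$ for $S$ of order $k$, we get
$\Prob\{h^{-1}>t\}\le(n+1)(m+1)/t$. Integration gives
$\E\ln h^{-1}\le\ln((n+1)(m+1))+1$. Lemma~\ref{l:sign}, \eqref{eq:norm} and
Jensen's inequality now give the explicit bound.

For (ii), by Theorem~\ref{th:main}(ii),(iii) it is enough to show that
$\E\ln\|d\|=\frac12\ln m+o(1)$. We have $|b|^2/m\to1$ in probability. This
variable and, by~\eqref{eq:neg}, its reciprocal have bounded means for
$m\ge3$. Hence $\E\ln\|d\|\ge\E\ln|b|=\frac12\ln m+o(1)$. In the Gaussian case
the reverse inequality follows from~\eqref{eq:norm}. If $\E\xi^4<\infty$, the
argument for~\eqref{eq:ui}, applied to $\xi^2-1$, shows that the variables
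$(|X|^2-m)^2/m$ are uniformly integrable as $X$ ranges over the columns of
$M_d$. Their maximum therefore has mean $o(n)$. Thus
$\E\|d\|^2\le m+o(\sqrt{mn})$, which is $m+o(m)$ when $\alpha>0$. Jensen's
inequality completes the proof.
\end{proof}

\end{document}
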